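# Faster Algorithms and a Complexity Dichotomy for Dynamic Pricing with Reference Price Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon pricing with time-varying linear base demand, price bounds, zero marginal cost, and an exponentially smoothed reference price whose effect on demand is piecewise linear. For loss-averse consumers, Chen, Hu and Hu computed optimal prices for $T$ periods in $O(T^3)$ operations, under a condition that limits the degree of loss aversion. We remove the condition and lower the bound to $O(T^2)$. We obtain $O(T\log T)$ for nondegenerate instances with a positive memory factor that satisfy either their condition or a bound on market growth. For gain-seeking consumers who remember only the last price and ignore losses, we give an $O(T^2)$ algorithm with no restriction on the gain effect. All three algorithms are strongly polynomial. For every other fixed rational choice of the memory factor and the two reference coefficients, the problem is NP-hard. With a positive memory factor, this holds even if demand is positive at all feasible prices. With a zero memory factor, our reduction uses the fact that the formulation does not restrict the sign of demand.

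*Key words:* dynamic pricing, reference price effects, hidden concavity, parametric search, NP-hardness

## 1. Introduction

A retailer that revises its prices over time needs a demand model that reflects how customers behave. It also needs to optimize that model quickly, since the computation is repeated for many products. These two needs can conflict, because a small behavioral feature may destroy the smoothness or concavity on which an algorithm relies.

Reference price models are a case in point. Consumers compare the current price with a weighted average of past prices, and they react differently to perceived gains and losses (see Mazumdar et al. 2005 for a review). The asymmetry makes the profit non-smooth and, in general, non-concave.

Chen, Hu and Hu (2017) developed exact algorithms for this problem with time-varying demand. Their main result covers loss-averse consumers under a condition on the parameters, and a second result covers a special gain-seeking case. For the remaining inputs they proposed an approximation. This left open which of the restrictions are needed.

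In this paper we classify the complexity of their problem for every fixed memory factor $\alpha$, gain coefficient $\eta^+$ and loss coefficient $\eta^-$. In the table, $a_t$ and $b_t$ are the price sensitivity and market size in period $t$. "Nondegenerate" means that $\alpha$, the initial reference price and all $a_t+\eta^+$ are positive. We quote the bounds and numbering of their working-paper version.

| Case | Chen, Hu and Hu | This paper |
|---|---|---|
| $\eta^+\le\eta^-$ | $O(T^3)$ if $\eta^--\eta^+\le 2a_t-2\alpha a_{t+1}$ for all $t<T$ | $O(T^2)$ for all inputs |
| $\eta^+\le\eta^-$, nondegenerate | as above | $O(T\log T)$ under their condition, or if $\alpha b_{t+1}\le b_t$ for all $t<T$ |
| $\alpha=\eta^-=0<\eta^+$ | $O(T^3)$ if $\eta^+\le 2a_t$ for all $t$ | $O(T^2)$ for all inputs |
| All other $(\alpha,\eta^+,\eta^-)$ | approximation | NP-hard (for $\alpha=0$, with demand of unrestricted sign) |

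Much of the related literature describes optimal prices in stationary markets. Fibich et al. (2003) and Popescu and Wu (2007) establish convergence to a constant price under loss aversion, and Hu et al. (2016) study cyclic policies for gain-seeking consumers. On the computational side, Cohen et al. (2020) treat discrete prices by a graph representation and prove NP-hardness for general history-dependent demand. Our hardness results concern continuous prices and one specific demand function.

A second related stream is quadratic optimization on paths and trees, where exact dynamic programs were given by Kolmogorov et al. (2016), Bhathena et al. (2024) and Del Pia and Khajavirad (2026). The last paper solves nonconvex box-constrained quadratic programs on forests with $n$ vertices in $O(n^2)$ operations. That theorem does not cover our problem. Our objective has kinks that couple consecutive variables, and for $\alpha>0$ the price bounds do not form a box in the reference prices.

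We borrow several tools. Squaring variables to reveal concavity is the mechanism behind the exact relaxations of Zhang (2000) and Kim and Kojima (2003). Our general loss-averse algorithm is a form of parametric search (Megiddo 1979). The faster one stores a piecewise linear curve in a balanced tree, as Tseng and Luo (1996) do, and one of its invariants comes from Chen, Hu and Hu. Section 4 adapts the counting argument of Del Pia and Khajavirad.

Section 2 states the model and Section 3 treats loss-averse consumers. Section 4 solves the tractable gain-seeking case, and Section 5 shows that the other cases are hard. Section 6 concludes. Proofs are collected in the appendix.

## 2. Model

A firm sets prices $p_1,\dots,p_T$. Let $\alpha\in[0,1)$ and $\beta=1-\alpha$. From a given $r_1$, the reference price follows

$$r_{t+1}=\alpha r_t+\beta p_t. \tag{1}$$

Demand in period $t$ is $b_t-a_tp_t+\eta(r_t-p_t)$, where $\eta(z)=\eta^+\max\{z,0\}+\eta^-\min\{z,0\}$. The firm solves

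$$\max\ F(p)=\sum_{t=1}^Tp_t\,[\,b_t-a_tp_t+\eta(r_t-p_t)\,]\quad\text{s.t. (1) and } p_t\in[L_t,U_t]\text{ for all }t. \tag{2}$$

All data are non-negative rational numbers, and $L_t\le U_t$. This is problem (2) of Chen, Hu and Hu. As in their formulation, there is no separate constraint on the sign of demand.

Consumers are loss-averse if $\eta^+<\eta^-$, neutral if $\eta^+=\eta^-$, and gain-seeking if $\eta^+>\eta^-$. An *operation* is an arithmetic operation or a comparison. An algorithm is *strongly polynomial* if its operation count is polynomial in $T$ and all numbers it computes have encoding length polynomial in that of the input.

We write $g\in N_{[l,u]}(x)$ to mean that $x\in[l,u]$, that $g>0$ only if $x=u$, and that $g<0$ only if $x=l$.

## 3. Loss-averse Consumers

Throughout this section, $\eta^+\le\eta^-$. The algorithm of Chen, Hu and Hu needs concave value functions with few pieces, and their condition secures both properties. Without it, $F$ need not be concave. For example, take $T=2$, $\alpha=\eta^+=0$, $\eta^-=1$ and $a_1=a_2=a$. Where $p_1<\min\{r_1,p_2\}$, the Hessian of $F$ is indefinite if $4a(a+1)<1$.

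We first show that the first-order conditions are nevertheless sufficient. We then solve them without constructing value functions. The last subsection accelerates the computation under additional assumptions.

### 3.1. Structures

Let $w_t$ be the marginal effect of $r_t$ on the profit of period $t$, and let $m_t/\beta$ be its marginal effect on the profit from period $t$ onward. The first-order conditions for period $t$ are

$$\eta^+p_t\le w_t\le\eta^-p_t,\qquad w_t=\eta^+p_t\ \text{ if }p_t<r_t,\qquad w_t=\eta^-p_t\ \text{ if }p_t>r_t, \tag{3}$$

$$g_t=b_t-2a_tp_t+\eta(r_t-p_t)-w_t+m_{t+1},\qquad g_t\in N_{[L_t,U_t]}(p_t), \tag{4}$$

$$m_t=\beta w_t+\alpha m_{t+1}. \tag{5}$$

**Proposition 1.** *The profit $F$ is a concave function of $(p_1^2,\dots,p_T^2)$. If (1) and (3)–(5) hold for all $t$ and $m_{T+1}=0$, then $p$ is optimal for problem (2).*

Concavity in the squared prices does not by itself give an exact algorithm, because the transformed objective contains square roots. We use it only to certify optimality, and we compute in the original variables.

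### 3.2. An Algorithm for All Inputs

Call $(r_t,m_t)$ the *state* in period $t$. We would like to guess $m_1$, propagate the state forward, and adjust the guess until $m_{T+1}=0$. However, a state may have many successors, and when $\alpha=0$ it may have none. We therefore relax (5). Put

$$\bar U=\max\{r_1,U_1,\dots,U_T\},\qquad \bar m=\eta^-\bar U,\qquad M=1+3\bar m+\max_t(b_t+2a_t\bar U),$$

and consider the condition

$$e_t:=m_t-\beta w_t-\alpha m_{t+1}\in N_{[-M,M]}(g_t). \tag{6}$$

A *$t$-trajectory* consists of a value $m_1\in[-1,\bar m+1]$ and a solution of (1), (3), (4) and (6) for periods $1,\dots,t$.

**Lemma 1.**

*(a) The extensions of a $(t-1)$-trajectory to period $t$ form a nonempty, compact, connected set.*

*(b) Along a trajectory, $m_t<0$ implies $m_{t+1}<0$, and $m_t>\bar m$ implies $m_{t+1}>\bar m$.*

*(c) A $T$-trajectory with $m_{T+1}=0$ satisfies (5) in every period.*

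The next lemma turns connectedness into a finite search.

**Lemma 2.** *With auxiliary variables, the $t$-trajectories form a union of bounded faces of a rational polyhedron $Q_t$ of polynomial encoding length. Let $E$ be a vertex or an edge of $Q_{t-1}$ consisting of trajectories. The vertices and edges of $Q_t$ that consist of trajectories extending points of $E$ form a nonempty connected graph $G(E)$. This graph has size $O(1)$, and it can be computed in $O(1)$ operations from the states $(r_t,m_t)$ at the ends of $E$.*

Fix a deterministic rule that selects a vertex of $G(v)$ from the current period and the last state of a vertex trajectory $v$. Applying the rule repeatedly extends $v$ to period $T$ in $O(T)$ operations. Call $v$ *high* if this extension has $m_{T+1}>0$, and *low* otherwise.

**Algorithm 1**

1. Let $E_0=Q_0=[-1,\bar m+1]$.
2. For $t=1,\dots,T$, compute $G(E_{t-1})$ and label its vertices. Let $E_t$ be an edge with one low end and one high end.
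3. Find the point of $E_T$ with $m_{T+1}=0$. Recover its prices by interpolating backward along $E_T,\dots,E_1$.

**Theorem 1.** *If $\eta^+\le\eta^-$, Algorithm 1 solves problem (2) in $O(T^2)$ operations and stores $O(T)$ numbers. It is strongly polynomial.*

The algorithm keeps one edge per period, so its cost does not depend on how many pieces the value functions have.

### 3.3. A Nearly Linear Algorithm

Under the following assumption, we can afford to keep a whole curve of states and omit the labeling.

**Assumption 1.** *We have $\alpha>0$, $r_1>0$ and $a_t+\eta^+>0$ for all $t$. In addition, one of the following holds:*

*(a) $\eta^--\eta^+\le 2a_t-2\alpha a_{t+1}$ for all $t<T$;*

*(b) $\alpha b_{t+1}\le b_t$ for all $t<T$.*

Part (a) is Assumption 4 of Chen, Hu and Hu. Part (b) allows any degree of loss aversion and holds in every stationary market.

Let $\kappa_t(r,m)=m+\alpha b_t-2\alpha a_tr$. Define $\psi_t=\kappa_t-\eta^-r$ under (a), and $\psi_t=\kappa_t/r$ under (b). The monotonicity of the first function, stated below, is a derivative form of their strong concavity property. A state is *reachable* in period $t$ if it arises from a solution of (1) and (3)–(5) for periods $1,\dots,t-1$.

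**Lemma 3.** *Under Assumption 1 there are polygonal paths $\Gamma_1,\dots,\Gamma_{T+1}$ of reachable states with the following properties.*

*(a) The path $\Gamma_t$ starts on the line $m=0$ and ends in an upward vertical ray. Along it, $r$, $m$ and, for $t\le T$, $\psi_t$ are nondecreasing.*

*(b) The path $\Gamma_{t+1}$ is obtained by cutting $\Gamma_t$ into $O(1)$ arcs, applying an invertible affine map to each, inserting at most two vertical segments, and deleting an initial part.*

Each of these updates takes logarithmic time in a balanced tree.

**Theorem 2.** *If $\eta^+\le\eta^-$ and Assumption 1 holds, problem (2) can be solved by a strongly polynomial algorithm with $O(T\log T)$ operations.*

## 4. The Gain-seeking Case

Suppose that $\alpha=\eta^-=0<\eta^+$. Chen, Hu and Hu divide the horizon into markdown runs, and they use $\eta^+\le2a_t$ to make each run a concave problem. We work instead with the optimal profit $V_t(r)$ from period $t$ onward, which is convex in $r$ for all inputs.

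Let $V_{T+1}=0$ and $W_t(p)=b_tp-a_tp^2+V_{t+1}(p)$. Since $p\,\eta(r-p)=\max\{0,\eta^+p(r-p)\}$ for $p\ge0$,

$$V_t(r)=\max\Big\{\max_{p\in[L_t,U_t]}W_t(p),\ \Phi_t(r)\Big\},\qquad \Phi_t(r)=\max_{p\in[L_t,U_t]}\{W_t(p)+\eta^+p(r-p)\}. \tag{7}$$

An interior maximum cannot lie at a convex kink. As in Del Pia and Khajavirad (2026), this keeps the number of pieces small.

**Theorem 3.** *If $\alpha=\eta^-=0<\eta^+$, then $V_t$ has at most $3(T+1-t)+1$ quadratic pieces, and problem (2) can be solved by a strongly polynomial algorithm with $O(T^2)$ operations.*

## 5. The General Problem: Hardness

Neither equality in $\alpha=\eta^-=0$ can be relaxed, however slightly.

**Theorem 4.** *Fix rational numbers $\alpha\in[0,1)$ and $\eta^+>\eta^-\ge0$.*

*(a) If $\alpha>0$, problem (2) is NP-hard, even when demand is positive in every period at all feasible prices.*

*(b) If $\alpha=0$ and $\eta^->0$, problem (2) is NP-hard.*

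In part (a), the firm profits from pricing slightly above or slightly below the reference price, and the reference price accumulates a signed sum of these choices. In part (b), each choice is the order of one gain and one loss. The order changes the cost of moving the price away from a nominal path, and these changes encode a subset sum.

Both reductions use numbers written in binary, so we claim only ordinary NP-hardness. The instances in part (b) allow negative demand.

Theorems 1, 3 and 4 together give the classification.

**Corollary 1.** *Fix rational $\alpha\in[0,1)$ and $\eta^+,\eta^-\ge0$. Problem (2) has a strongly polynomial $O(T^2)$ algorithm if $\eta^+\le\eta^-$ or $\alpha=\eta^-=0$. Otherwise it is NP-hard.*

## 6. Conclusion

The two inequalities that Chen, Hu and Hu imposed on the parameters can be removed, and both of their running times can be improved. Their restriction of the gain-seeking algorithm to $\alpha=\eta^-=0$ is necessary for problem (2), unless P = NP.

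Three questions remain open. The first is whether every loss-averse instance can be solved in nearly linear time. The second is whether Theorem 4(b) holds when demand must be non-negative. The third is whether the gain-seeking problem stays hard in a stationary market, since both reductions use time-varying data.

## Appendix

### Proof of Proposition 1

For $\theta\in[\eta^+,\eta^-]^T$, let $F_\theta$ be $F$ with $\eta(r_t-p_t)$ replaced by $\theta_t(r_t-p_t)$. For non-negative prices, $F=\min_\theta F_\theta$. Expanding (1) gives

$$F_\theta(p)=\sum_tc_tp_t-\sum_t(a_t+\theta_t)p_t^2+\sum_{s<t}c_{st}p_sp_t,$$

where $c_t=b_t+\theta_t\alpha^{t-1}r_1\ge0$ and $c_{st}=c_{ts}=\theta_t\beta\alpha^{t-s-1}\ge0$ for $s<t$. Put $y_t=p_t^2$. The functions $\sqrt{y_t}$ and $\sqrt{y_sy_t}$ are concave, so each $F_\theta$ is concave in $y$. Their minimum $F$ is therefore concave in $y$.

Now let $\bar p$ satisfy the stated conditions. Choose $\theta_t=w_t/\bar p_t$ if $\bar p_t>0$, and $\theta_t=\eta^+$ otherwise. By (3), $w_t=\theta_t\bar p_t$ and $F_\theta(\bar p)=F(\bar p)$. By (5), $m_{t+1}=\beta\sum_{s>t}\alpha^{s-t-1}w_s$, so $\partial F_\theta(\bar p)/\partial p_t=g_t$. It suffices to show that $\bar p$ maximizes $F_\theta$.

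Let $P=\{t:\bar p_t>0\}$ and $Z=\{t:\bar p_t=0<U_t\}$. All other prices are fixed at zero. For $t\in Z$,

$$0\ge g_t=c_t+\sum_{s\in P}c_{st}\bar p_s,$$

so $c_t=0$ and $c_{st}=0$ for all $s\in P$. Hence $F_\theta(p)=F_\theta(p^P)+F_\theta(p^Z)$ for feasible $p$, where the superscript sets the coordinates outside that set to zero. Concavity in $y$ and (4) give

$$F_\theta(p^P)\le F_\theta(\bar p)+\sum_{t\in P}\frac{g_t}{2\bar p_t}(p_t^2-\bar p_t^2)\le F_\theta(\bar p).$$

Let $\rho_t$ be the reference prices generated by $x=p^Z$ from $\rho_1=0$. Since $c_t=0$ and $\theta_t=\eta^+$ on $Z$, we have $F_\theta(x)\le\eta^+\sum_tx_t(\rho_t-x_t)$. Also $\rho_{t+1}^2\le\alpha\rho_t^2+\beta x_t^2$, so

$$2\beta x_t(\rho_t-x_t)\le\beta(\rho_t^2-x_t^2)\le\rho_t^2-\rho_{t+1}^2.$$

Summing over $t$ shows that $F_\theta(p^Z)\le0$. ∎

### Proof of Lemma 1

(a) Drop the index $t$ and fix the state $(r,m)$. Treat $(p,w,g)$ as the unknowns, so that (1) and (4) determine the next state. Then $e=h(p,w)-\alpha g$, where

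$$h(p,w)=m+\alpha b-2\alpha ap+\alpha\eta(r-p)-w. \tag{8}$$

The pairs $(p,w)$ that satisfy (3) with $p\in[L,U]$ form a polygonal arc $\Sigma$, possibly a single point. Both coordinates are nondecreasing along $\Sigma$, so $h$ is continuous and nonincreasing along it.

Condition (6) says that $g$ maximizes $hg-\alpha g^2/2$ on $[-M,M]$. If $h\ne0$, the maximizer is unique and has the sign of $h$. If $h=0$, the maximizers form an interval containing zero. Thus, for given $(p,w)\in\Sigma$, the admissible values of $g$ form an interval, which is nonempty exactly when $h\in N_{[L,U]}(p)$.

The last condition describes the intersection of $\{h\ge0\text{ or }p=L\}$ and $\{h\le0\text{ or }p=U\}$. These are nonempty closed initial and final subarcs of $\Sigma$, and they cover $\Sigma$. Their intersection is therefore a nonempty subarc. The set of extensions is closed and bounded, and it projects onto this subarc with connected fibers. A compact set that maps continuously onto a connected set with connected fibers is connected, which proves (a).

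(b) All prices and reference prices lie in $[0,\bar U]$. Hence $0\le w_t\le\bar m$, and (4) gives

$$|g_t-m_{t+1}|\le M-\bar m-1. \tag{9}$$

If $m_t<0\le m_{t+1}$, then $e_t<0$. This forces $g_t=-M$, contradicting (9). If $m_t>\bar m\ge m_{t+1}$, then $e_t>0$. This forces $g_t=M$, again contradicting (9).

(c) By (b), every $m_t$ lies in $[0,\bar m]$. Then (9) gives $|g_t|<M$, so $e_t=0$. ∎

### Proof of Lemma 2

In each period write $r-p=x^+-x^-$, $g=g^+-g^-$ and $e=e^+-e^-$ with non-negative parts, and replace $\eta(r-p)$ by $\eta^+x^+-\eta^-x^-$. Define $Q_t$ by the bounds on $m_1$ and, for periods $1,\dots,t$, by these relations, the equations in (1), (4) and (6), and

$$L\le p\le U,\qquad \eta^+p\le w\le\eta^-p,\qquad -M\le g\le M.$$

The trajectories correspond exactly to the points of $Q_t$ at which the following nine products vanish in every period:

$$x^+x^-,\qquad g^+g^-,\qquad e^+e^-,\qquad x^+(w-\eta^+p),\qquad x^-(\eta^-p-w),$$

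$$g^+(U-p),\qquad g^-(p-L),\qquad e^+(M-g),\qquad e^-(M+g).$$

Each factor is the slack of a defining inequality. Choosing a vanishing factor in each product thus defines a face, and the trajectories are the union of these faces. All coordinates of trajectories are bounded, so these faces are polytopes.

The points of $Q_t$ that project into $E$ form a face of $Q_t$. The set $X$ of trajectories extending points of $E$ is therefore a union of at most $2^9$ bounded faces. It is compact, and by Lemma 1(a) it projects onto $E$ with connected fibers. Hence $X$ is connected. The graph of a polytope is connected, and two bounded faces that meet share a vertex. It follows that $G(E)$ is connected.

Finally, parametrize $E$ by one variable. The state $(r_t,m_t)$ is affine in this variable, and it is the only link between period $t$ and the earlier periods. Each face in $X$ is thus described by $O(1)$ constraints in $O(1)$ variables. Its vertices and edges can be enumerated in $O(1)$ operations. ∎

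### Proof of Theorem 1

By Lemma 1(b), $E_0$ has a low end and a high end. Suppose the same holds for $E_{t-1}$. The selected extension of each end is a vertex of $G(E_{t-1})$ with the same label as that end. The graph is connected and contains both labels, so some edge joins a low vertex to a high one. Thus step 2 always succeeds.

One end of $E_T$ has $m_{T+1}\le0$ and the other has $m_{T+1}>0$, so the point in step 3 exists. Its prices are optimal by Lemma 1(c) and Proposition 1.

Each period requires $O(1)$ labels, each costing $O(T)$ operations. For each end of $E_t$ we store only its period-$t$ variables and the position of its projection on $E_{t-1}$. This takes $O(T)$ numbers and suffices for step 3.

By Cramer's rule, the vertices of $Q_t$ have polynomial encoding length. So does the final point, which is the intersection of an edge with the hyperplane $m_{T+1}=0$. Every other number computed is a rational expression of bounded size in such coordinates and the data. ∎

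### Proof of Lemma 3

Take $\Gamma_1=\{r_1\}\times[0,\infty)$. Given $\Gamma_t$, drop the index $t$ and write $(q,\mu)$ for the next state. All reference prices are positive. Under (5), the function $h$ in (8) equals $\alpha g$. We therefore need $(p,w)\in\Sigma$ with $h(p,w)\in N_{[L,U]}(p)$, and then

$$q=\alpha r+\beta p,\qquad \alpha\mu=m-\beta w.$$

*Construction.* For each $B\in\{L,U\}$, carry a variable $w_B$ along $\Gamma_t$. It equals $\eta^-B$ before the first point with $r\ge B$, and $\eta^+B$ from there on. If that point has $r=B$, pause the traversal there while $w_B$ decreases continuously from one value to the other. Then $(B,w_B)$ always satisfies (3). Moreover, $h_B=h(B,w_B)$ is continuous, nondecreasing and unbounded above along the traversal.

If $L=U$, take $(p,w)=(L,w_L)$ throughout. Otherwise $h_L>h_U$, because $\alpha>0$ and $a+\eta^+>0$ make $h$ strictly decreasing along $\Sigma$. Take $(L,w_L)$ while $h_L<0$, and take $(U,w_U)$ once $h_U\ge0$. In between, take the unique zero of $h$ on $\Sigma$. This zero is $(p,w)=(r,\kappa)$ if $\eta^+r\le\kappa\le\eta^-r$. Otherwise it is

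$$p=r+\frac{\kappa-\theta r}{2\alpha a+(1+\alpha)\theta},\qquad w=\theta p, \tag{10}$$

with $\theta=\eta^+$ if $\kappa<\eta^+r$, and $\theta=\eta^-$ if $\kappa>\eta^-r$.

By uniqueness of the zero, these choices agree at the junctions, so the image path is continuous. Since $r$ and $\psi$ are nondecreasing, each of $\kappa-\eta^\pm r$ changes sign at most once. At most six cuts therefore suffice: at $r=L$, $r=U$, $h_L=0$, $h_U=0$ and $\kappa=\eta^\pm r$. On each resulting arc, the formulas above make $(r,m)\mapsto(q,\mu)$ an affine map with determinant one. A pause produces either a point or a vertical segment on the line $q=B$.

*Monotonicity.* Let $\phi=\mu-(2a+\eta^+)q$ under Assumption 1(a), and $\phi=(\mu+b)/q$ under Assumption 1(b). We check that $q$ and $\phi$ are nondecreasing in each of the three cases of the construction.

Case 1: $(p,w)=(B,w_B)$. Here $dq=\alpha\,dr\ge0$ and $w$ is nonincreasing. Under (a),

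$$d\mu\ge\frac{dm}{\alpha}\ge\frac{2\alpha a+\eta^-}{\alpha^2}\,dq\ge(2a+\eta^+)\,dq.$$

Under (b),

$$\alpha\phi=\frac{m+\alpha b}{r}\cdot\frac{r}{\alpha r+\beta B}-\frac{\beta w}{q}.$$

Both factors of the product are non-negative and nondecreasing, and $w/q$ is nonincreasing.

Case 2: $(p,w)=(r,\kappa)$. Here $q=r$, and $g=0$ gives $\mu+b=2ar+\kappa$. Thus $\phi=\kappa-\eta^+r-b$ under (a), and $\phi=2a+\kappa/r$ under (b). Both are nondecreasing.

Case 3: (10) holds. Now $g=0$ gives $\mu+b=2(a+\theta)p-\theta r$. Under (a), $p-r$ is nondecreasing, so $dp\ge dq\ge dr\ge0$ and

$$d\mu\ge(2a+\theta)\,dp\ge(2a+\eta^+)\,dq.$$

Under (b), $y=p/r\ge0$ is nondecreasing. Hence so are $q=r(\alpha+\beta y)$ and $\phi=[2(a+\theta)y-\theta]/(\alpha+\beta y)$.

*Truncation.* The image starts with $\mu=-\beta w/\alpha\le0$. Its last piece falls under Case 1 and is an upward vertical ray. Under (a), $\mu$ is nondecreasing, and under (b), $\mu/q=\phi-b/q$ is nondecreasing. In both cases the points with $\mu<0$ form an initial part, and $\mu$ is nondecreasing on the rest. Delete that initial part to obtain $\Gamma_{t+1}$.

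For $t<T$, up to an additive constant, $\psi_{t+1}$ equals

$$\phi+(2a_t-2\alpha a_{t+1}+\eta^+-\eta^-)q\ \text{ under (a)},\qquad \phi-\frac{b_t-\alpha b_{t+1}}{q}\ \text{ under (b)}.$$

It is nondecreasing by Assumption 1. ∎

### Proof of Theorem 2

By Lemma 3, $\Gamma_t$ has $O(t)$ vertices. Store them in order in a balanced binary tree. Each node also holds a pending affine map that applies to its whole subtree. Whenever a node is visited or rotated, first apply its pending map to its own vertex and compose it with the pending maps of its children. Searching, inserting, splitting and joining then take $O(\log T)$ operations each. Applying an affine map to a whole tree takes $O(1)$ operations.

Every cut in Lemma 3, including the truncation, occurs where an explicit function with at most one sign change becomes non-negative. Make the cuts at $r=L$ and $r=U$ first, so that these functions are affine on each segment. Each cut is then found by a tree search and a linear interpolation. The paths are thus computed, one from the other, in $O(T\log T)$ operations in total.

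The first point of $\Gamma_{T+1}$ is reachable and has $m_{T+1}=0$. By Proposition 1, it comes from optimal prices. To recover them, store the $O(1)$ cuts, their images and the affine maps of each period. The value of $q+\mu$ identifies the arc or inserted segment of $\Gamma_{t+1}$ that contains a given point. Inverting the map of that arc, or returning to the pause point, gives the preceding state in $O(1)$ operations. Equation (1) then gives $p_t$.

It remains to bound encoding lengths. Each pending map is a composition of at most $T$ one-period maps, whose coefficients are fixed rational expressions in the data. Each segment lies on the image, under such a composition, of a line $r=r_1$, $r=L_s$ or $r=U_s$. A new cut point is the intersection of such a line with a line determined by the data of one period. Every vertex is the image of a cut point or of $(r_1,0)$, and the backward pass uses only inverses of one-period maps. All these numbers have polynomial encoding length. ∎

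### Proof of Theorem 3

*Number of pieces.* By (7), $\Phi_t$ and $V_t$ are convex and nondecreasing on $\mathbb R$. Suppose that $V_{t+1}$ has $n$ pieces. If $L_t=U_t$, then $\Phi_t$ is affine. Otherwise the breakpoints of $V_{t+1}$ divide $[L_t,U_t]$ into consecutive intervals $I_1,\dots,I_k$ with $k\le n$. On $I_j$, write

$$W_t(p)-\eta^+p^2=-A_jp^2+B_jp+C_j.$$

Let $p(r)$ be the largest maximizer in the definition of $\Phi_t(r)$. It is nondecreasing, because $r$ enters only through the term $\eta^+pr$.

Since $V_{t+1}$ is convex, the left derivative of the objective in $p$ never exceeds its right derivative. At an interior maximizer both must therefore vanish. In particular, each interior point is a maximizer for at most one $r$. If $p(r)$ is interior and $I_j$ is the interval that contains the points just to its right, then $A_j>0$, since $p(r)$ is the largest maximizer. In that case

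$$p(r)=\frac{B_j+\eta^+r}{2A_j},\qquad \Phi_t(r)=C_j+\frac{(B_j+\eta^+r)^2}{4A_j}. \tag{11}$$

By monotonicity of $p(r)$, each $I_j$ contributes at most one piece to $\Phi_t$. Each price bound contributes at most one affine piece. Since $\Phi_t$ is nondecreasing, taking its maximum with a constant adds at most one more. Hence $V_t$ has at most $n+3$ pieces.

*Encoding lengths.* By the same argument, $W_t$ attains its maximum at a price bound or at the stationary point of a strictly concave piece. By induction, each piece of $V_t$ therefore arises from a quadratic function

$$\sum_{s\ge t}p_s[b_s-a_sp_s+\theta_s(p_{s-1}-p_s)],\qquad p_{t-1}=r,\quad\theta_s\in\{0,\eta^+\},$$

by fixing some prices at bounds and eliminating the others through their first-order conditions. This is Gaussian elimination with nonzero pivots. The coefficients of the piece are thus ratios of determinants of polynomial encoding length. Breakpoints may be irrational. We record each as a specified root of the difference of the two adjacent pieces.

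*Computation.* Let $\varphi_j(r)$ be the maximum that defines $\Phi_t(r)$, restricted to $I_j$. It has at most three pieces, and its slopes lie in $\eta^+I_j$. Thus $\varphi_j-\varphi_i$ is nondecreasing for $i<j$. The usual stack scan for the upper envelope of lines sorted by slope therefore applies to $\varphi_1,\dots,\varphi_k$. It makes $O(n)$ comparisons between the crossing points $\inf\{r:\varphi_j(r)\ge\varphi_i(r)\}\in[-\infty,\infty]$. Further linear scans list the pieces of $\Phi_t$, maximize $W_t$ and form $V_t$.

Each test in these scans is one of finitely many fixed first-order statements over the reals, in $O(1)$ rational parameters. Every such statement is equivalent to a fixed Boolean combination of polynomial inequalities in its parameters (Tarski 1951). Each test thus costs $O(1)$ operations on rational numbers, and all $V_t$ are obtained in $O(T^2)$ operations.

A forward pass from $r_1$ then selects, in each period, the best of the $O(T)$ rational candidate prices identified above. This also takes $O(T^2)$ operations. Each selected price is a bound, a stationary point of a piece of $W_t$, or the affine function (11) of the previous price. The prices therefore have polynomial encoding length. ∎

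### Proof of Theorem 4(a)

We reduce from the NP-complete problem PARTITION: given positive integers $v_1\le\dots\le v_n$, decide whether some signed sum $\sum_i\pm v_i$ is zero. Put $X=\sum_iv_i$, $\bar\eta=(\eta^++\eta^-)/2$ and $\delta=(\eta^+-\eta^-)/2$, so that $\eta(z)=\bar\eta z+\delta|z|$. Define

$$R_i=2v_i\alpha^{-2i}/\delta\quad(i\le n),\qquad P_i=(R_{i+1}-\alpha R_i)/\beta\quad(i<n).$$

The $R_i$ are strictly increasing, so $P_i>R_i$.

*The instance.* Let $T=2n-1$ and $r_1=R_1$. Take $\varepsilon>0$ such that $\varepsilon X$ is less than $R_1$ and less than every $P_i-R_i$. The price bounds impose

$$p_{2i-1}=R_i+\varepsilon x_i\ \text{ with }|x_i|\le X,\qquad p_{2i}=P_i.$$

Define $\rho_1=0$ and $\rho_{i+1}=\alpha(\alpha\rho_i+\beta x_i)$ for $i\le n$. Then $|\rho_i|\le\alpha X$, $r_{2i-1}=R_i+\varepsilon\rho_i$ and $r_{2i}=R_i+\varepsilon\rho_{i+1}/\alpha$. In particular, every even period is a loss period. Define numbers $c_i$, which do not depend on $\varepsilon$, by the identity of linear forms

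$$\sum_{i\le n}c_ix_i=\sum_{i\le n}\bar\eta R_i(\rho_i-x_i)+\sum_{i<n}\eta^-P_i\rho_{i+1}/\alpha.$$

Set

$$a_{2i-1}=\alpha^{-3i-1}/\varepsilon,\qquad b_{2i-1}=2a_{2i-1}R_i-c_i,\qquad a_{2i}=1,\qquad b_{2i}=(2+\eta^-)P_i.$$

Demand in period $2i$ is at least $P_i$. Demand in period $2i-1$ is at least

$$\alpha^{-3i-1}(R_i/\varepsilon-X)-|c_i|-2\varepsilon\eta^+X.$$

Take $\varepsilon$ small enough that this bound is positive for all $i$, which also makes $b_{2i-1}$ positive. Require further that $2n\eta^+X^2\varepsilon<\beta/(2n+2)$. All these conditions hold for a rational $\varepsilon$ computable in polynomial time.

*The profit.* Put $y_i=\alpha^{-i}(x_i-\rho_i)$. The recursion gives $\rho_i=\alpha^i\beta\sum_{j<i}y_j$. The linear terms of the profit cancel by the choice of $c_i$, leaving

$$F=\text{const}+\varepsilon\sum_i\big(2v_i\alpha^{-i}|y_i|-\alpha^{-3i-1}x_i^2\big)+\varepsilon^2\sum_ix_i\,\eta(\rho_i-x_i).$$

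The recursion also gives the identity

$$\beta x_i^2=\alpha\beta(x_i-\rho_i)^2+\alpha^{-2}\rho_{i+1}^2-\alpha\rho_i^2.$$

Multiply it by $\alpha^{-3i-1}/\beta$ and sum over $i$. The terms in $\rho_i^2$ telescope, so

$$\sum_i\alpha^{-3i-1}x_i^2=\sum_i\alpha^{-i}y_i^2+\beta\alpha^{-n-1}\Big(\sum_iy_i\Big)^2.$$

Define

$$\Delta=\sum_i\alpha^{-i}(|y_i|-v_i)^2+\beta\alpha^{-n-1}\Big(\sum_iy_i\Big)^2.$$

For a constant $K$ computable in polynomial time, we obtain

$$|F-K+\varepsilon\Delta|\le2n\eta^+X^2\varepsilon^2<\frac{\varepsilon\beta}{2n+2}.$$

*The gap.* If a signed sum is zero, take $y_i=\pm v_i$ with those signs. Then $x_i=\alpha^i(y_i+\beta\sum_{j<i}y_j)$ is feasible and $\Delta=0$. If no signed sum is zero, then using the signs of any $y$ gives

$$1\le\sum_i\big||y_i|-v_i\big|+\Big|\sum_iy_i\Big|.$$

By the Cauchy–Schwarz inequality, $\Delta\ge\beta/(n+1)$. The optimal profit is therefore at least $K-\varepsilon\beta/(2n+2)$ exactly when the PARTITION instance has a solution. ∎

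### Proof of Theorem 4(b)

Multiplying $a_t$, $b_t$ and $\eta^\pm$ by a common positive factor only rescales $F$. We may therefore assume $\eta^\pm=1\pm\delta$ with $0<\delta<1$.

We reduce from the NP-complete problem SUBSET SUM, with positive integers $v_1\ge\dots\ge v_n$ and a positive integer target $V$. Put $\xi=\eta^-/(4\eta^+)<1/4$. By rounding the square roots up on a fine grid, compute rationals $u_1\ge\dots\ge u_n\ge1$ with $\sum_i|u_i^2-v_i|\le\xi$. Let $R_i=1/u_i$ and $R_{n+1}=R_n$. Set $p_0=r_1=R_1$, so that $r_t=p_{t-1}$ for all $t$.

*Blocks and patterns.* Fix an integer $J>2/\delta^2$. The horizon consists of $n$ blocks. Block $i$ runs from period $s_i$ to period $t_i$, and its periods carry, in order, the numbers

$$\sigma_t:\qquad 1,\ 1,\ \underbrace{1-\tfrac1J,\ \dots,\ 1-\tfrac1J}_{k\text{ times}},\ S_i,\ 2,\ 2-\tfrac1J,\ \dots,\ 1+\tfrac1J.$$

The constant $k\ge1$ and the numbers $S_i>1$ are chosen below. Put $\sigma_{T+1}=1$.

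A *pattern* is a vector $\theta\in\{\eta^+,\eta^-\}^T$. Define

$$f_t(\theta_t)=\frac{(\theta_t-\sigma_t)^2}{2\sigma_t},\qquad f_t^*=\max\{f_t(\eta^+),f_t(\eta^-)\},\qquad \gamma_t(\theta_t)=f_t^*-f_t(\theta_t)\ge0.$$

Then $\gamma_t$ vanishes only at $\eta^+$ if $\sigma_t<1$, only at $\eta^-$ if $\sigma_t>1$, and at both if $\sigma_t=1$. Call a pattern *regular* if all $\gamma_t(\theta_t)$ vanish and the first two entries of each block differ. A regular pattern is determined by $z\in\{0,1\}^n$, where $z_i=1$ means $\theta_{s_i}=\eta^+$.

For a regular pattern, the product of $\sigma_t/\theta_t$ over block $i$ equals $cS_i$. Here $c$ depends only on $\delta$, $J$ and $k$, and it tends to zero as $k$ grows. Fix $k$ with $c<1$, and set $S_i=R_{i+1}/(cR_i)>1$.

For any pattern, define its *nominal path* by $\bar p_0=R_1$ and $\bar p_t=\sigma_t\bar p_{t-1}/\theta_t$. A pattern with all $\gamma_t(\theta_t)=0$ is regular if and only if $\bar p_{t_i}=R_{i+1}$ for all $i$. Among regular patterns, only the prices $\bar p_{s_i}=R_i/\theta_{s_i}$ depend on $z$. Hence

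$$C(z):=\sum_t\frac1{\sigma_t\bar p_{t-1}^2}=C_0+4\delta\sum_iu_i^2z_i,\qquad C_0\le C(z)\le\Big(\frac{\eta^+}{\eta^-}\Big)^2C_0=\frac{C_0}{16\xi^2}, \tag{12}$$

where $C_0=C(0)$. Put $C_*=C_0+4\delta V$ and $\lambda_i=\eta^+\eta^-u_i^3/C_*^2$. Since $\bar p_{s_i}=R_i/\eta^--2\delta R_iz_i/(\eta^+\eta^-)$,

$$-\sum_i\lambda_i\bar p_{s_i}=\text{const}+\frac{C(z)}{2C_*^2}. \tag{13}$$

*The instance.* Let $a_t^0=(\sigma_{t+1}-\sigma_t)/2+f_t^*$. These numbers are positive. In the period that carries $S_i$, we have $a_t^0\ge1-\eta^->0$. In every other period, $\sigma_t\le2$ and $\sigma_{t+1}\ge\sigma_t-1/J$, so $a_t^0\ge\delta^2/4-1/(2J)>0$.

For $0<\varepsilon\le1$, set $a_t=a_t^0$ and $b_t=0$, except that

$$a_{t_i}=a_{t_i}^0+\varepsilon,\qquad b_{t_i}=2\varepsilon R_{i+1},\qquad b_{s_i}=\varepsilon^2\lambda_i.$$

Fix $p_T=(1+\varepsilon)R_{n+1}$. Every other price ranges over $[0,U]$, where $U=2R_1\max_t\prod_{s\le t}(\sigma_s/\eta^-)$ is at least twice each nominal price $\bar p_1,\dots,\bar p_T$.

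Apart from $\varepsilon$, all numbers used have encoding length polynomial in the length $\ell$ of the SUBSET SUM instance. Below, $O(\cdot)$ hides factors bounded by $2^{\mathrm{poly}(\ell)}$, uniformly in $\theta$ and $\varepsilon$.

*The profit.* Direct expansion gives

$$\theta_tp_t(p_{t-1}-p_t)-a_t^0p_t^2=\frac{\sigma_t}2p_{t-1}^2-\frac{\sigma_{t+1}}2p_t^2-\frac{(\sigma_tp_{t-1}-\theta_tp_t)^2}{2\sigma_t}-\gamma_t(\theta_t)p_t^2.$$

The first two terms on the right telescope, and $p_0$ and $p_T$ are fixed. Since consumers are gain-seeking, $p_t\,\eta(p_{t-1}-p_t)=\max_{\theta_t}\theta_tp_t(p_{t-1}-p_t)$. Thus $F(p)=K-\min_\theta\Delta_\theta(p)$ for a computable constant $K$, where

$$\Delta_\theta=H_\theta+\sum_t\gamma_t(\theta_t)p_t^2+\varepsilon\sum_i(p_{t_i}-R_{i+1})^2-\varepsilon^2\sum_i\lambda_ip_{s_i},\qquad H_\theta=\sum_t\frac{(\sigma_tp_{t-1}-\theta_tp_t)^2}{2\sigma_t}.$$

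The last term of $\Delta_\theta$ is $O(\varepsilon^2)$ on the feasible set.

*Irregular patterns.* Consider the function

$$H_\theta+\sum_t\gamma_t(\theta_t)p_t^2+\sum_i(p_{t_i}-R_{i+1})^2$$

on all of $\mathbb R^T$. It is a non-negative, strictly convex quadratic that does not involve $\varepsilon$. It can vanish only at the nominal path, whose entries are positive, and then only if $\theta$ is regular. For irregular $\theta$, its minimum is thus a positive rational number, of polynomial encoding length by Cramer's rule. It follows that, on the feasible set,

$$\Delta_\theta\ge2^{-\mathrm{poly}(\ell)}\varepsilon-O(\varepsilon^2). \tag{14}$$

*Regular patterns.* Write $p_t=\bar p_t(1+x_t)$, so that $x_0=0$ and $x_T=\varepsilon$. Then

$$H_\theta=\tfrac12\sum_t\sigma_t\bar p_{t-1}^2(x_t-x_{t-1})^2.$$

By the Cauchy–Schwarz inequality, $x_t^2\le2C(z)H_\theta$ for every $t$. In particular, $H_\theta\ge\varepsilon^2/(2C(z))$. Equality holds when the increments of $x$ are proportional to $1/(\sigma_t\bar p_{t-1}^2)$. That path has $0\le x_t\le\varepsilon$, so it is feasible, and on it

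$$\Delta_\theta=\varepsilon^2\Big[\frac1{2C(z)}-\sum_i\lambda_i\bar p_{s_i}\Big]+O(\varepsilon^3).$$

Any minimizer of $\Delta_\theta$ therefore has $H_\theta=O(\varepsilon^2)$, and hence $x_t=O(\varepsilon)$ for all $t$. So the same expression is also a lower bound on the minimum. By (13), for a computable constant $K'$ independent of $z$ and $\varepsilon$,

$$\min_p\Delta_\theta=\varepsilon^2\Big[K'+\frac{(C(z)-C_*)^2}{2C(z)C_*^2}\Big]+O(\varepsilon^3). \tag{15}$$

*The gap.* Let $\omega=8\delta^2\xi^2/(C_0C_*^2)$. If $\sum_iv_iz_i=V$, then $|C(z)-C_*|\le4\delta\xi$, and by (12) the fraction in (15) is at most $\omega$. Otherwise $|C(z)-C_*|\ge4\delta(1-\xi)\ge3\delta$, and by (12) the fraction is at least $9\omega$.

Take $\varepsilon=2^{-N}$, where $N$ is a sufficiently large polynomial in $\ell$. Then the error term in (15) is smaller than $\omega\varepsilon^2$ in absolute value, and the bound (14) exceeds $\varepsilon^2(K'+5\omega)$. The optimal profit is therefore at least $K-\varepsilon^2(K'+5\omega)$ exactly when the SUBSET SUM instance has a solution. ∎
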